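# Long explicit stepsizes accelerate the proximal gradient method for angle-bounded mixed variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that stepsizes alone can accelerate the proximal gradient method even when the operator has no potential. We consider solvable mixed variational inequalities in a real Hilbert space whose operator is $L$-Lipschitz and $\sigma$-angle-bounded in the sense of Brézis and Browder. We construct a sequence of positive stepsizes, depending only on $L$ and $\sigma$, for which the iterates converge weakly and the restricted dual gap of every iterate is $O(k^{-1-c})$, where $c=c(\sigma)>0$. The best residual has the same rate. For $\mu$-strongly monotone operators, a periodic sequence that also depends on $\mu$ halves the error every $O((L/\mu)^{1-c})$ iterations. No momentum, averaging or line search is used. The exponent $c$ that we obtain is very small. If angle-boundedness is weakened to cocoercivity, no stepsize rule for this method guarantees a rate better than $k^{-1/2}$.

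*Keywords:* proximal gradient method, mixed variational inequality, angle-bounded operator, long stepsizes, acceleration

*2020 MSC:* 49J40, 47H05, 65K15

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, $A:\mathcal H\to\mathcal H$ a monotone operator and $g:\mathcal H\to\mathbb R\cup\{+\infty\}$ a proper, convex, lower semicontinuous function. The mixed variational inequality problem (MVIP) asks for $x^*\in\operatorname{dom}g$ such that
$$\langle Ax^*,y-x^*\rangle+g(y)-g(x^*)\ge0\qquad\forall y\in\operatorname{dom}g.\tag{1.1}$$
Its solution set is denoted by $\mathrm{Sol}(g,A)$. The simplest method for (1.1) is the proximal gradient iteration
$$x^{k+1}=\operatorname{prox}_{\lambda_kg}(x^k-\lambda_kAx^k).\tag{1.2}$$
We measure accuracy by the residual and by the dual gap, the latter with $z$ ranging over a bounded set:
$$\operatorname{res}(x)=\operatorname{dist}(0,Ax+\partial g(x)),\qquad G(x,z)=\langle Az,x-z\rangle+g(x)-g(z).$$

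Much recent work on MVIP seeks explicit stepsizes that are allowed to grow. Malitsky [14] introduced such a rule for the golden ratio algorithm; see [17, 19] for recent developments. Hoai [10] proposed a related method, NPROX, whose stepsizes eventually increase to a finite limit, and attributed its good numerical performance to this growth. The sublinear rates known for adaptive methods of this kind are no better than the $O(1/k)$ rate of [15]. This raises the question whether growing stepsizes can improve the order of convergence. Bounded growth cannot, as we show in Section 4.2.

For minimization the answer is known. Young [20] accelerated the gradient method on quadratics by stepsizes alone. Altschuler and Parrilo [1] and Grimmer, Shu and Wang [9] did so for smooth convex functions. Bok and Altschuler [6] treated the proximal case, and Zhang, Lee, Du and Chen [21] obtained a bound valid at every iteration. The proofs for convex functions combine inequalities between function values, which do not exist for a general operator.

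For operators without a potential, Azizian et al. [2] obtain acceleration by momentum, for linear problems or locally. Lee, Ryu and Yun [13] use momentum and separate oracles for a potential part and a remainder. Shugart and Altschuler [18] use negative stepsizes, with accelerated rates for bilinear and quadratic saddle problems. We know of no earlier result in which stepsizes alone take (1.2) beyond $O(1/k)$ on a class of nonlinear operators without a potential.

In this paper we prove such a result for the angle-bounded operators of Brézis and Browder [8]. An operator $A$ is *$\sigma$-angle-bounded* if
$$\langle Ax-Az,z-y\rangle\le\sigma\langle Ax-Ay,x-y\rangle\qquad\forall x,y,z\in\mathcal H.\tag{1.3}$$
This class contains convex gradients, sectorial linear operators, and the operators $U^*\circ V\circ U$ with $U$ bounded linear and $V$ strongly monotone and Lipschitz (Section 4.1). For every $\sigma\ge1$ we construct stepsizes such that, for solvable problems with $L$-Lipschitz $A$,
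$$G(x^k,z)\le\frac{CLR\,(R+\|z-x^*\|)}{k^{1+c}}\qquad\text{for all }k\ge1,\ z\in\operatorname{dom}g.$$
Here $R=\|x^0-x^*\|$, and $C,c>0$ depend only on $\sigma$. The result is qualitative. Our $c$ is very small, and for gradients the exponents in [1, 6] are much better.

The recursive insertion of long steps follows [1, 9], and the concatenation of growing blocks follows [21]. Our analysis is different and needs no potential. We show that a long step can replace many short ones with a controlled error. We then space the long steps so that these errors are smoothed out before they accumulate.Section 2 collects standard facts. Section 3 presents the stepsizes and the convergence theorems. Section 4 gives examples and limitations, and Section 5 concludes.

## 2. Preliminaries

For $x,y\in\operatorname{dom}g$ we write
$$\Phi(x,y)=\langle Ax,x-y\rangle+g(x)-g(y).$$
By convexity of $g$, $\Phi(x,y)\le\operatorname{res}(x)\|x-y\|$ whenever $\partial g(x)\neq\emptyset$.

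**Lemma 2.1** ([4, Proposition 12.26]). *Let $m>0$. Then $x^+=\operatorname{prox}_{mg}(x-mAx)$ if and only if*
$$\langle x-x^+,x^+-y\rangle\ge m\big(\langle Ax,x^+-y\rangle+g(x^+)-g(y)\big)\qquad\forall y\in\operatorname{dom}g.$$
*In particular, the fixed points of $x\mapsto x^+$ are the solutions of (1.1).*

The next statement combines Opial's lemma with the demiclosedness principle; see [4].

**Lemma 2.2.** *Let $F:\mathcal H\to\mathcal H$ be nonexpansive and have a fixed point. Suppose that $X_j-FX_j\to0$ and that $\lim_j\|X_j-z\|$ exists for every fixed point $z$. Then $\{X_j\}$ converges weakly to a fixed point.*

The following fact goes back to Baillon and Haddad [3].

**Lemma 2.3.** *If $A$ is $L$-Lipschitz and satisfies (1.3), then $\|Ax-Ay\|^2\le4\sigma L\langle Ax-Ay,x-y\rangle$.*

*Proof.* For $z=y+(Ax-Ay)/(2L)$, the left side of (1.3) is at least
$$\langle Ax-Ay,z-y\rangle-L\|z-y\|^2=\|Ax-Ay\|^2/(4L).\qquad\square$$

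## 3. A recursive explicit stepsize for the proximal gradient method solving MVIP

We make the following assumptions.

**(A1)** $\mathrm{Sol}(g,A)\ne\emptyset$.

**(A2)** $A:\mathcal H\to\mathcal H$ is $L$-Lipschitz and $\sigma$-angle-bounded, with $L>0$ and $\sigma\ge1$.

**(A3)** $g$ is proper, convex and lower semicontinuous.

A *word* $W$ is a finite list of positive integers. Its *duration* is the sum of its entries, and $\#W$ is their number.

---

**Algorithm 3.1**

**Step 0 (Initialization).** Let $\eta\in(0,\frac14]$, $\varepsilon\in(0,\frac12]$, $\lambda=1/(8\sigma L)$ and $x^0\in\mathcal H$.

**Step 1 (Words).** Define a word $W_T$ of duration $T$, for $T=1,2,\dots$, as follows. If $T<1/\varepsilon$, then $W_T$ consists of $T$ ones. Otherwise put $m=\lfloor\varepsilon T\rfloor$, $S=T-m$ and $d(t)=\min\{t,S-t\}$. Starting from $t_0=0$, set
$$h_j=\max\{1,\lfloor\eta\,d(t_j)^2/S\rfloor\},\qquad t_{j+1}=t_j+h_j,\tag{3.1}$$
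until $t_J=S$. Let $W_T=(W_{h_0},\dots,W_{h_{J-1}},m)$.

**Step 2 (Iteration).** Starting from $T_0=0$, set
$$H_j=\max\{1,\lfloor\sqrt{T_j}\rfloor\},\qquad T_{j+1}=T_j+H_j.\tag{3.2}$$
Let $(m_0,m_1,\dots)=(W_{H_0},W_{H_1},\dots)$, and run (1.2) with $\lambda_k=m_k\lambda$.

---

If $h_j>1$, then $h_j\le\eta\,d(t_j)<S-t_j$. Hence (3.1) reaches $S$ exactly, and $h_{J-1}=1$.

We call a finite or infinite sequence of integers $0=t_0<t_1<\cdots$, with increments $h_j=t_{j+1}-t_j$, *graded* if
$$h_i\le4h_j+\frac{(t_j-t_i)^2}{2t_j}\quad(i<j),\qquad\sum_j\Big(\frac{h_j}{t_{j+1}}\Big)^2\le3.\tag{3.3}$$

**Lemma 3.1.** *There is $\gamma\in(0,\frac14)$, depending only on $\eta$ and $\varepsilon$, such that the following hold.*

1. *The sequences (3.1) and (3.2) are graded. Moreover, (3.1) satisfies $\sum_{j:h_j>1}(h_j/t_{j+1})^2\le\eta$.*
2. *$\#W_T\le(4/\varepsilon)T^{1-\gamma}$.*
3. *$N_j:=\sum_{i<j}\#W_{H_i}\le(8/\varepsilon)T_j^{1-\gamma/2}$.*

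*Proof.* (1) In (3.1) we have $\eta\,d(t_j)^2/S\le2h_j$. Since $d$ is 1-Lipschitz,
$$\eta\,d(t)^2/S\le4h_j+2\eta(t-t_j)^2/S\qquad(0\le t\le S).\tag{3.4}$$
Taking $t=t_i$ gives the first condition in (3.3). If $h_j>1$, then $h_j\le\eta t_j^2/S$, so $(h_j/t_{j+1})^2\le\eta h_j/S$. These terms sum to at most $\eta$. The remaining terms sum to at most $\sum_n n^{-2}<2$.

In (3.2) the increments are nondecreasing and $H_j^2\le T_{j+1}\le4H_j^2$. Thus $\sum_j(H_j/T_{j+1})^2\le\sum_jH_jT_{j+1}^{-3/2}\le\sum_nn^{-3/2}<3$.

(2) Choose $\gamma\in(0,\frac14)$ so small that
$$(1-\varepsilon/2)^{1-\gamma}(20/\eta)^\gamma(1-2\gamma)^{-1}\le1-\varepsilon/4.$$
The claim is clear for $T<1/\varepsilon$. Otherwise $S\le(1-\varepsilon/2)T$, and (3.4) gives $\eta\,d(t)^2/S\le5h_j$ on $[t_j,t_{j+1}]$. Therefore
$$\sum_jh_j^{1-\gamma}\le\int_0^S\Big(\frac{5S}{\eta\,d(t)^2}\Big)^\gamma dt=\frac{(20/\eta)^\gamma}{1-2\gamma}S^{1-\gamma}\le\Big(1-\frac\varepsilon4\Big)T^{1-\gamma}.$$
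By induction, $\#W_T\le1+(4/\varepsilon-1)T^{1-\gamma}\le(4/\varepsilon)T^{1-\gamma}$.

(3) Sum the inequalities $H_i^{1-\gamma}\le2^\gamma\int_{T_i}^{T_{i+1}}t^{-\gamma/2}dt$ and use (2). $\square$

Thus the sum of the stepsizes grows faster than linearly in the number of steps. It remains to show that the iteration makes use of this sum.

**Normalization and notation.** In Lemmas 3.2–3.6 and in the proofs of the theorems, we replace $(A,g)$ by $(\lambda A,\lambda g)$. The stepsizes become the integers $m_k$, condition (1.3) is unchanged, and Lemma 2.3 gives
$$a(x,y):=\langle Ax-Ay,x-y\rangle\ge2\|Ax-Ay\|^2.\tag{3.5}$$
In particular $A$ is 1-Lipschitz. Put
$$F_mx=\operatorname{prox}_{mg}(x-mAx),\qquad F=F_1,\qquad B=I-F,\qquad\nu(x)=\|Bx\|.$$
Then $\zeta_x:=Bx-Ax\in\partial g(Fx)$. Consequently,
$$\operatorname{res}(Fx)\le\|AFx+\zeta_x\|\le2\nu(x).\tag{3.6}$$
The letter $C$ denotes positive constants that depend only on $\sigma$.

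**Lemma 3.2.** *Let $b(x,y)=\langle Bx-By,x-y\rangle$. Then $b\ge a/2\ge0$, and*
$$\|Fx-Fy\|^2\le\|x-y\|^2-\tfrac23\big(a(x,y)+b(x,y)\big),\tag{3.7}$$
$$|\langle Bx-Bz,y-z\rangle|\le3\sigma\big(b(x,y)+b(y,z)+b(z,x)\big).\tag{3.8}$$

*Proof.* Let $c(x,y)=\langle\zeta_x-\zeta_y,Fx-Fy\rangle\ge0$. Omitting the arguments $(x,y)$ and using (3.5), we have
$$b=a+c+\|Bx-By\|^2-\langle Ax-Ay,Bx-By\rangle\ge\tfrac12a+c+\tfrac34\|Bx-By\|^2.\tag{3.9}$$
Since $\|Fx-Fy\|^2=\|x-y\|^2-2b+\|Bx-By\|^2$, this gives (3.7).

Next,
$$\langle Bx-Bz,y-z\rangle=\langle Ax-Az,y-z\rangle+\langle\zeta_x-\zeta_z,Fy-Fz\rangle+\langle\zeta_x-\zeta_z,By-Bz\rangle.$$
The first term is at least $-\sigma a(x,y)$ by (1.3). The second is at least $-c(x,y)$ by cyclic monotonicity of $\partial g$. By (3.5) and (3.9), the third has absolute value at most $\frac52\sqrt{b(x,z)b(y,z)}$. Hence
$$\langle Bx-Bz,y-z\rangle\ge-2\sigma\big(b(x,y)+b(y,z)+b(z,x)\big).$$
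The same bound holds with $x$ and $y$ exchanged. The upper bound in (3.8) now follows from
$$\langle Bx-Bz,y-z\rangle+\langle By-Bz,x-z\rangle=b(x,z)+b(y,z)-b(x,y).\qquad\square$$

So $F$ is nonexpansive, $\nu$ is 2-Lipschitz, and $\nu(Fx)\le\nu(x)$. We define
$$\rho_T(x)=\inf_{u\in\mathcal H}\big(\|x-u\|+T\nu(u)\big).$$
For integers $T\ge1$ and $0\le t\le T$,
$$\nu(x)\le2\rho_T(x),\qquad\rho_T(x)\le T\nu(x),\qquad\|F^tx-x\|\le2\rho_T(x).\tag{3.10}$$

The next lemma is a discrete counterpart of Brézis's smoothing effect for subdifferentials [7] and of the Ritt property of linear iterations [16]. The coefficient 1 in front of $r$ in (3.12) is essential, because we apply that estimate at arbitrarily many scales.

**Lemma 3.3.** *There is $C_0=C_0(\sigma)\ge1$ with the following property. If $\|x-u\|\le K$, $\nu(u)\le r$, $m\ge1$ and $\kappa=K/m$, then*
$$\nu(F^mx)\le C_0(r+\kappa),\tag{3.11}$$
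$$\nu(F^mx)\le r+C\sqrt{\kappa(r+\kappa)}.\tag{3.12}$$
*In particular, $\nu(F^mx)\le C_0\rho_m(x)/m$.*

*Proof.* Put $z_k=F^kx$ and $\nu_k=\nu(z_k)$. By (3.7), for $s,n\ge0$,
$$\sum_{k\ge n}b(z_k,z_{k+s})\le\tfrac32\|z_n-z_{n+s}\|^2\le\tfrac32s^2\nu_n^2.\tag{3.13}$$

Let $e_\tau(k)=z_k-2z_{k+\tau}+z_{k+2\tau}$ and $l=k+\tau$. This vector has two representations:
$$e_\tau(k)=\sum_{i=k}^{l-1}(Bz_i-Bz_l)-\sum_{i=l}^{l+\tau-1}(Bz_i-Bz_l)=(z_k-z_l)+(z_{k+2\tau}-z_l).$$
Their inner product is a sum of $4\tau$ terms of the form estimated in (3.8). All indices have fixed offsets from $k$ between $0$ and $2\tau$. Summing over $k$ and using (3.13), we obtain
$$\sum_{k\ge n}\|e_\tau(k)\|^2\le216\,\sigma\tau^3\nu_n^2.\tag{3.14}$$

Put $V_\tau(k)=\|z_{k+\tau}-z_k\|/\tau$. This quantity is nonincreasing in $k$. Comparison with the orbit of $u$ gives $V_\tau(k)\le r+2K/\tau$. The parallelogram law gives
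$$V_\tau(k+\tau)^2\le V_{2\tau}(k)^2+\|e_\tau(k)\|^2/(4\tau^2).$$
Thus, if $P$ is a power of two,
$$\nu_{k+P-1}^2\le\Big(r+\frac{2K}P\Big)^2+\sum_{\tau=1,2,4,\dots,P/2}\frac{\|e_\tau(k+P-2\tau)\|^2}{4\tau^2}.$$
For $P\le n$, averaging over $n\le k<2n$ and using (3.14) yields
$$\nu_{3n}^2\le(r+2K/P)^2+54\sigma(P/n)\nu_n^2.$$

Let $m\ge3$, $n=\lfloor m/3\rfloor\ge m/5$ and $\theta\in(0,1]$. If $\theta n\ge1$, take $P\in(\theta n/2,\theta n]$. Otherwise use $\nu_m\le r+2K$. In both cases,
$$\nu_m^2\le(r+20\kappa/\theta)^2+54\sigma\theta\,\nu_n^2.\tag{3.15}$$

For $m\le2$, both claims follow from $\nu_m\le r+4\kappa$. For $m\ge3$, take $\theta=1/(2700\sigma)$ and $C_0=30/\theta$. If (3.11) holds for $n$, then $\nu_n\le5C_0(r+\kappa)$, and (3.15) gives (3.11) for $m$. This proves (3.11) by induction.

Estimate (3.12) is trivial if $\kappa=0$. Otherwise put $q=\sqrt{\kappa(r+\kappa)}$ and take $\theta=\sqrt{\kappa/(r+\kappa)}$ in (3.15). Since $\kappa\le q$,
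$$\nu_m^2\le(r+20q)^2+Cq(r+q)\le(r+Cq)^2.\qquad\square$$

We now compare one step of size $m$ with $m$ unit steps. The averaging argument is in the spirit of the comparison estimates for nonlinear semigroups [12].

**Lemma 3.4.** *Let $x=Fx'$, $z\in\mathcal H$, and let $m\ge1$ be an integer. Then*
$$\|F_mx-F^mz\|^2\le\|x-z\|^2+5m^2\big(\nu(x')^2+\nu(z)^2\big).$$

*Proof.* By (3.6) there is $v\in Ax+\partial g(x)$ with $\|v\|\le2\nu(x')$. Put $x^+=F_mx$. Lemma 2.1 and convexity of $g$ give
$$\langle x-x^+,x^+-y\rangle\ge m\Phi(x,y)-m\|v\|\|x-x^+\|\qquad(y\in\operatorname{dom}g).$$
Taking $y=x$ shows that $\|x^+-x\|\le m\|v\|$. For general $y$ we get
$$\ell(y):=\|x^+-y\|^2-\|x-y\|^2\le-2m\Phi(x,y)+m^2\|v\|^2.\tag{3.16}$$

Let $z_j=F^jz$ and $w=Bz_{j-1}=z_{j-1}-z_j$. Since $w-Az_{j-1}\in\partial g(z_j)$, (3.5) gives
$$\Phi(x,z_j)\ge\langle w,x-z_j\rangle+\langle Ax-Az_{j-1},x-z_{j-1}+w\rangle\ge\langle w,x-z_j\rangle-\tfrac18\|w\|^2.$$
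Hence $-2\Phi(x,z_j)\le\|x-z_{j-1}\|^2-\|x-z_j\|^2$.

The function $\ell$ is affine. Averaging (3.16) over $y=z_1,\dots,z_m$, whose mean is $\bar z$, we obtain
$$\ell(\bar z)\le\|x-z\|^2-\|x-z_m\|^2+m^2\|v\|^2.$$
Finally, $\ell(z_m)-\ell(\bar z)\le2\|x^+-x\|\|\bar z-z_m\|\le m^2\|v\|\nu(z)$. Adding these two inequalities proves the claim. $\square$

For a word $W$, let $W(x)$ be the result of applying the maps $F_m$ to $x$, with $m$ running through $W$ in order. We call a word of duration $T$ *$\delta$-accurate* if
$$\|W(x)-F^Tz\|^2\le\|x-z\|^2+\delta\big(\rho_T(x)^2+\rho_T(z)^2\big)\qquad\forall x,z\in\mathcal H.\tag{3.17}$$
A word of ones is $0$-accurate.

The central step is to show that accurate words, concatenated along a graded sequence, retain the smoothing property of $F$. The summation over scales resembles that in nonlinear potential estimates [11].

**Lemma 3.5.** *There are $M\ge50$ and $0<\delta\le1/(2M^2)$, depending only on $\sigma$, with the following property. Let $\{t_j\}$ be graded, and let $X_{j+1}$ be obtained from $X_j$ by a $\delta$-accurate word of duration $h_j$. If $\|X_0-u\|\le K$ and $\nu(u)\le r$, then*
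$$\|X_j-F^{t_j}u\|\le2(K+t_jr),\qquad\rho_{h_j}(X_j)\le Mh_j\Big(r+\frac K{t_{j+1}}\Big),\tag{3.18}$$
*each for all $j$ for which it is defined.*

*Proof.* Write $\varphi(t)=r+K/t$. We fix $M$ and $\delta$ at the end; the constants $C$ below do not depend on them. Assume that the second inequality holds for all indices $i<j$.

*Step 1: the first inequality.* Apply (3.17) with $z=F^{t_i}u$, for which $\rho_{h_i}(z)\le h_ir$. By (3.3),
$$\|X_j-F^{t_j}u\|^2\le K^2+2\delta M^2\sum_{i<j}h_i^2\varphi(t_{i+1})^2\le K^2+6\delta M^2(K+t_jr)^2.$$
This proves the first inequality at $j$, and likewise at all earlier indices. It also gives $\rho_{h_j}(X_j)\le2t_{j+1}\varphi(t_{j+1})$, which proves the second inequality if $h_j>t_j/24$.

From now on let $t=t_j$, $h_j\le t/24$ and $p=\varphi(t)$.

*Step 2: comparison on a window.* Let $t/2\le t_\alpha<t_\beta\le t$. The induction hypothesis gives $\rho_{h_i}(X_i)\le2Mph_i$ for $\alpha\le i<\beta$. Put $z_i=F^{t_i-t_\alpha}X_\alpha$. By Lemma 3.3,
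$$\nu(z_i)\le\nu(F^{h_\alpha}X_\alpha)\le2C_0Mp\qquad(i>\alpha).\tag{3.19}$$
Hence $\rho_{h_i}(z_i)\le2C_0Mph_i$ for $\alpha\le i<\beta$. Let $D=t-t_\alpha$. Summing (3.17) and using (3.3), we get
$$\|X_\beta-z_\beta\|^2\le C\delta M^2p^2\sum_{i=\alpha}^{\beta-1}h_i^2\le C\delta M^2p^2D^2\Big(\frac{h_j}D+\frac Dt\Big).\tag{3.20}$$

*Step 3: choice of windows.* Put $i_0=j$ and $D_0=h_j$. As long as $D_l\le t/24$, let $i_{l+1}$ be the largest index $i$ with $t-t_i\ge2D_l$, and put $D_{l+1}=t-t_{i_{l+1}}$. Maximality and (3.3) give
$$D_{l+1}\le2D_l+h_{i_{l+1}}\le6D_l+D_{l+1}/2.$$
Thus $2D_l\le D_{l+1}\le12D_l$. The construction stops at some $I\ge1$ with $t/24<D_I\le t/2$.

For $1\le l\le I$, let $n_l=t_{i_{l-1}}-t_{i_l}$, so that $n_l\ge D_l/2$. Define
$$u_I=F^{t_{i_I}}u,\qquad u_{l-1}=F^{n_l}X_{i_l}\quad(1\le l\le I),$$
and put $K_l=\|X_{i_l}-u_l\|$ and $r_l=\nu(u_l)$. With $q_l=(2^{-l}+2^{l-I})^{1/2}$, estimates (3.19) and (3.20) give
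$$r_{l-1}\le2C_0Mp,\qquad K_{l-1}\le C\sqrt\delta\,Mp\,D_lq_l\qquad(1\le l\le I).\tag{3.21}$$

*Step 4: summation over the windows.* By Step 1, $K_I\le2tp$ and $r_I\le p$. Since $n_I\ge t/48$, (3.11) gives $r_{I-1}\le97C_0p$.

For $1\le l<I$, (3.21) gives $K_l/n_l\le C\sqrt\delta\,Mp\,q_{l+1}$. Applying (3.12) to $X_{i_l}$ and $u_l$, we find
$$r_{l-1}\le r_l+C\delta^{1/4}Mp\,q_{l+1}^{1/2}.$$
The sum $\sum_lq_l^{1/2}$ is bounded independently of $I$. Also $K_0\le C\sqrt\delta\,Mp\,h_j$, because $D_1\le12h_j$. Hence, for some $C_1=C_1(\sigma)$,
$$\rho_{h_j}(X_j)\le K_0+h_jr_0\le\big(97C_0+C_1\delta^{1/4}M\big)h_jp.$$
Choose $M=388C_0$ and $\delta=\min\{(4C_1)^{-4},1/(2M^2)\}$. The right side is then at most $Mh_jp/2$. Since $p\le2\varphi(t_{j+1})$, the induction is complete. $\square$

With these $M$ and $\delta$, we fix the parameters of Algorithm 3.1 as
$$\eta=\frac1{2M^2},\qquad\varepsilon=\frac{\sqrt\delta}{13M}.\tag{3.22}$$
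They depend only on $\sigma$, and so does the exponent $\gamma$ of Lemma 3.1.

**Lemma 3.6.** *Under (3.22), the following hold for every $T\ge1$ and $x\in\mathcal H$.*

1. *$W_T$ is $\delta$-accurate.*
2. *All iterates generated by $W_T$ from $x$ lie within $6\rho_T(x)$ of $x$.*
3. *At a position depending only on $T$ and $\sigma$, the word applies a unit step to a point $x'$ with $\nu(x')\le C\rho_T(x)/T$.*

*Proof.* For $T<1/\varepsilon$, the claims follow from (3.10), with $x'=x$. Let $T\ge1/\varepsilon$ and assume them for all shorter durations.

Let $X_j$ be the iterate at time $t_j$ of (3.1), starting from $X_0=x$, and let $Z_j=F^{t_j}z$. Lemma 3.5 applies to both sequences. Taking the infimum over $u$ gives
$$\rho_{h_j}(X_j)\le M\frac{h_j}{t_{j+1}}\rho_T(x),\qquad\rho_{h_j}(Z_j)\le M\frac{h_j}{t_{j+1}}\rho_T(z).\tag{3.23}$$
Put $Q=\rho_T(x)^2+\rho_T(z)^2$. Subwords of duration one produce no error. Hence Lemma 3.1(1) gives
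$$\|X_J-Z_J\|^2\le\|x-z\|^2+\delta M^2\eta Q=\|x-z\|^2+\tfrac12\delta Q.$$

Since $h_{J-1}=1$, we have $X_J=FX_{J-1}$. By (3.10) and (3.23),
$$\nu(X_{J-1})\le2M\rho_T(x)/S,\qquad\nu(Z_J)\le2M\rho_T(z)/S.$$
As $S\ge T/2$, this proves (3). By Lemma 3.4, the final long step adds an error of at most
$$20M^2(m/S)^2Q\le80M^2\varepsilon^2Q\le\tfrac12\delta Q.$$
This proves (1).

The first inequality in (3.18) implies $\|X_j-x\|\le3\rho_T(x)$. If $h_j>1$, then $h_j/t_{j+1}\le\eta$. By induction and (3.23), the iterates inside that subword lie within $6M\eta\,\rho_T(x)\le3\rho_T(x)$ of $X_j$. Finally, (3.17) with $z=x$ and (3.10) give $\|W_T(x)-x\|\le3\rho_T(x)$. This proves (2). $\square$

We can now prove the main result. It is stated for the original, unscaled pair $(A,g)$.

**Theorem 3.7.** *Assume (A1)–(A3), and let $\{x^k\}$ be generated by Algorithm 3.1 with the parameters (3.22). Then $\{x^k\}$ converges weakly to a solution of (1.1). Moreover, let $x^*\in\mathrm{Sol}(g,A)$ and $R=\|x^0-x^*\|$. For all $k\ge1$ and $z\in\operatorname{dom}g$,*
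$$G(x^k,z)\le\frac{CLR\,(R+\|z-x^*\|)}{k^{1+\gamma/2}},\qquad\min_{1\le i\le k}\operatorname{res}(x^i)\le\frac{CLR}{k^{1+\gamma/2}},$$
*where $C$ and $\gamma>0$ depend only on $\sigma$.*

*Proof.* We may assume $R>0$. Let $X_j=x^{N_j}$. By Lemmas 3.1 and 3.6, we can apply Lemma 3.5 to (3.2) with $u=x^*$ and $r=0$. This gives
$$\|X_j-x^*\|\le2R,\qquad\rho_{H_j}(X_j)\le\frac{MRH_j}{T_{j+1}}\le\frac{MR}{\sqrt{T_{j+1}}}.\tag{3.24}$$

*Weak convergence.* For every solution $z$, (3.17) gives
$$\|X_{j+1}-z\|^2\le\|X_j-z\|^2+\delta\rho_{H_j}(X_j)^2.$$
The last terms are summable by (3.24) and (3.3), so $\lim_j\|X_j-z\|$ exists. Also $\nu(X_j)\to0$ by (3.10). By Lemma 2.2, $\{X_j\}$ converges weakly to a solution. By Lemma 3.6(2) and (3.24), so does the whole sequence $\{x^k\}$.

*Residual.* Let $N_{j+1}\le k<N_{j+2}$. By Lemma 3.6(3), (3.6) and (3.24), the completed word $W_{H_j}$ has produced an iterate with residual at most $CR/T_{j+1}$. Since $T_{j+2}\le2T_{j+1}$, Lemma 3.1(3) gives $k^{1+\gamma/2}\le CT_{j+1}$.

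*Gap.* Let $N_j<k\le N_{j+1}$ and $t=T_{j+1}$. Again $k^{1+\gamma/2}\le Ct$. Choose $u$ with
$$\|X_j-u\|+H_j\nu(u)\le2MRH_j/t,$$
and put $y=Fu$. Then $\operatorname{res}(y)\le4MR/t$. By Lemma 3.6(2) and (3.24), the points $x^{k-1}$, $x^k$ and $y$ all lie within $CR/\sqrt t$ of $X_j$. Lemma 2.1, with a stepsize of at least one, yields
$$\Phi(x^k,y)\le2\|x^{k-1}-x^k\|\|x^k-y\|\le CR^2/t.$$
Furthermore,
$$\Phi(y,z)\le\operatorname{res}(y)\|y-z\|\le CR\,(R+\|z-x^*\|)/t.$$
Direct expansion gives
$$G(x^k,z)=\Phi(x^k,y)+\Phi(y,z)+\langle Ay-Az,z-x^k\rangle-a(x^k,y).$$
By (1.3), the third term is at most $\sigma a(x^k,y)\le CR^2/t$. This proves the gap bound in the normalized setting.

Undoing the normalization multiplies $G$ and $\operatorname{res}$ by $8\sigma L$. $\square$

**Remark 3.8.** If the number $N$ of steps is prescribed, the residual bound can be obtained at the last iterate. Take the largest $T$ with $(4/\varepsilon)T^{1-\gamma}\le N$. Run $W_T$ up to the point $x'$ of Lemma 3.6(3), and continue with unit steps. If there is no such $T$, use unit steps only. Unit steps do not increase $\nu$, so $\operatorname{res}(x^N)\le CLR\,N^{-1-\gamma}$.

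We turn to strongly monotone operators. For fixed $\sigma$, estimate (3.7) shows that the constant stepsize $\lambda$ halves the error in $O(L/\mu)$ iterations. Long steps reduce the exponent.

**Theorem 3.9.** *Assume (A1)–(A3), and let $A$ be strongly monotone with modulus $\mu>0$. Put $T=\lceil24\sigma L/\mu\rceil$. Run (1.2) with the stepsizes $\lambda W_T$ repeated periodically, using the parameters (3.22). Then the period $N=\#W_T$ satisfies $N\le C(L/\mu)^{1-\gamma}$, and the unique solution $x^*$ satisfies*
$$\|x^k-x^*\|\le7\cdot2^{-\lfloor k/N\rfloor}\|x^0-x^*\|\qquad\forall k\ge0.$$
*The constants $C$ and $\gamma>0$ depend only on $\sigma$.*

*Proof.* The bound on $N$ follows from Lemma 3.1(2) and $\mu\le L$. By Lemma 3.2,
$$\|Fx-x^*\|^2\le(1-\lambda\mu)\|x-x^*\|^2.$$
Since $\lambda\mu T\ge3$, we get $\|F^Tx-x^*\|\le\frac14\|x-x^*\|$. Also $\rho_T(x)\le\|x-x^*\|$, so (3.17) gives
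$$\|W_T(x)-F^Tx\|\le\sqrt{2\delta}\,\|x-x^*\|\le\tfrac14\|x-x^*\|.$$
Each period therefore halves the error. Lemma 3.6(2) bounds the iterates inside a period. $\square$

## 4. Examples and limitations

### 4.1. Angle-bounded operators

Condition (1.3) is preserved by sums and by adding a constant vector. It is also preserved on passing from $V$ to $U^*\circ V\circ U$, where $U$ is bounded and linear. The basic examples are the following.

1. For $\sigma=1$, condition (1.3) is 3-cyclic monotonicity. Convex gradients satisfy it, including those of the logistic regression and deblurring models in [10].

2. Let $A$ be linear and monotone with $|\langle Au,v\rangle|^2\le\beta^2\langle Au,u\rangle\langle Av,v\rangle$. Then (1.3) holds with $\sigma=\max\{1,\beta^2/4\}$. To see this, write its left side as $\langle A(x-y),z-y\rangle-\langle A(z-y),z-y\rangle$.

3. Let $V$ be $\mu_V$-strongly monotone and $L_V$-Lipschitz. Then
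$$\langle Vx-Vz,z-y\rangle\le L_V\|x-y\|\|z-y\|-\mu_V\|z-y\|^2\le\frac{L_V^2}{4\mu_V^2}\langle Vx-Vy,x-y\rangle.$$

Consequently, Theorem 3.7 covers
$$A=\nabla f+U^*\circ V\circ U,\qquad\sigma=\max\{1,L_V^2/(4\mu_V^2)\},$$
for every convex $f$ with Lipschitz gradient and every bounded linear $U$. Such an operator need not be a gradient, and it need not be strongly monotone. Traffic equilibrium with asymmetric link costs has this form in path-flow variables [5].

### 4.2. Two limitations

*Bounded stepsizes cannot give Theorem 3.7.* Suppose that $0<\lambda_k\le\bar\lambda$, with $\bar\lambda$ independent of the problem. Given $N\ge1/(2\bar\lambda L)$, take
$$\mathcal H=\mathbb R,\qquad g=0,\qquad Ax=\frac x{2\bar\lambda N},\qquad x^0=1.$$
Then $x^k\in[\frac12,1]$ for $k\le N$, and $G(x^N,x^N/2)\ge1/(32\bar\lambda N)$.

The same argument applies to NPROX [10] with all initial points equal to 1. That method subtracts $\lambda_kAx^k$ from a convex combination of earlier iterates, and its stepsizes are bounded by $\lambda_0\prod_k(1+\xi_k)<\infty$.

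*Cocoercivity cannot replace angle-boundedness.*

**Proposition 4.1.** *For every $N\ge1$ there is a linear 1-cocoercive operator $A$ on $\mathbb R^2$ with the following property. For $g=0$, $\|x^0\|=1$ and arbitrary real stepsizes in (1.2),*
$$\operatorname{res}(x^k)\ge\sup_{\|z\|\le1}G(x^k,z)\ge\frac1{6\sqrt N}\qquad(0\le k\le N).$$

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Let $Ax=\omega x$, where $\operatorname{Re}\omega=|\omega|^2=1/(4N)$. Then $\langle Ax,x\rangle=\|Ax\|^2$. For every real $s$,
$$|1-s\omega|^2=1-s(2-s)|\omega|^2\ge1-|\omega|^2.$$
Hence $\|x^k\|^2\ge3/4$ for $k\le N$. For $\|z\|\le1$ we have $G(x^k,z)\le|\omega|\|x^k\|=\operatorname{res}(x^k)$. Choosing a unit vector $z$ with $\omega z$ in the direction of $x^k$ gives
$$G(x^k,z)=|\omega|\|x^k\|-|\omega|^2\ge|\omega|/3.\qquad\square$$

## 5. Conclusions

Acceleration by stepsizes does not require an objective function. For solvable MVIP with a Lipschitz angle-bounded operator, an explicit unbounded stepsize sequence makes the unmodified proximal gradient method converge weakly, with a dual gap that decays polynomially faster than $1/k$. Under strong monotonicity, a periodic sequence makes the dependence on the condition number sublinear for each fixed $\sigma$. Neither bounded stepsizes nor cocoercivity alone suffices for the gap rate.

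Our exponent is too small to suggest a practical advantage, and we report no numerical results. Two questions remain open. The first is the best exponent that stepsizes alone can attain for a given $\sigma$. The second is whether local tests such as those in [10, 14] can replace the prior knowledge of $L$ and $\sigma$.
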